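# The price of local thresholding in a β mixing framework

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study adaptive estimation in $\mathbb L_\pi$, $\pi\ge2$, of the marginal density of an absolutely regular sequence, over two Besov balls with regularities $1/\pi<s<s'$ and index $\pi\le p<\infty$. The mixing bound is geometric, or arithmetic with exponent larger than $1+\pi^2/2$. Nothing is assumed on joint densities. Consider the estimators which ignore the order of the data and compute each wavelet coefficient from a window about $b$ times as long as the wavelet. They can attain the independent rates on both balls if and only if $b$ is at least of order $n^{1/(1+2s)}$, the size of a whole resolution level. For $b$ fixed or $b\ge(\log n)^\pi$, we find the exact order of their loss at $s$ when they are optimal at $s'$. Under fast enough mixing, blocks of length $(\log n)^\pi$ suffice if the order of the data is used.

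*Key words and phrases:* Absolutely regular variables, adaptive estimation, block thresholding, lower bounds.

**RÉSUMÉ.** – Sous mélange géométrique, ou arithmétique assez rapide, et sans hypothèse sur les densités jointes, nous déterminons la taille des fenêtres nécessaire à un estimateur symétrique de la densité pour s'adapter entre deux régularités de Besov $1/\pi<s<s'$, en risque $\mathbb L_\pi$ avec $2\le\pi\le p<\infty$.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ come from a strictly stationary process with marginal density $f$. For independent data and $f$ in a ball of $B_{s,p,q}$, $p\geq\pi$, the minimax value of $\mathbb E\|\hat f-f\|_\pi^\pi$ is of order $n^{-s\pi/(1+2s)}$.

Wavelet methods for unknown $s$ differ by the number of coefficients that are kept or discarded together. Local thresholding treats them one by one and loses a logarithm (Donoho *et al.* [8]). Global thresholding treats a whole level at once and loses nothing (Kerkyacharian *et al.* [13]). Much less pooling is enough: for the quadratic loss, blocks of length $(\log n)^2$ or $\log n$ give the exact rate (Hall *et al.* [12], Chicken and Cai [5]). In Gaussian white noise, Cai [4] proved that $\log n$ is the order of pooling that adaptation requires. This is the closest precedent of our work.

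For absolutely regular data, Viennet [19] obtained the independent rate for known $s$; *see* also Dedecker and Merlevède [7]. Tribouley and Viennet [18] studied adaptation by global thresholding when $\beta_l\le B_\beta l^{-(1+\theta)}$ and $\theta>\pi-2+\pi^2/2$, with no assumption on joint densities. They remarked, without proof, that local thresholding does not suit this framework. The penalized estimators of Comte and Merlevède [6] and Lerasle [15] are global too.

Gannaz and Wintenberger [11] recovered the usual rates of local thresholding under additional covariance conditions. They also showed that their estimator can fail when covariances decrease slowly. For independent non-Gaussian noise, the effect of the tails on thresholding is studied by Averkamp and Houdré [1]. To our knowledge, the amount of pooling required under absolute regularity has not been determined.

We prove that a fixed proportion of a level must be pooled, even under geometric mixing. The lower bound covers every estimator that is symmetric in the observations and local in space, whatever its thresholds or its shrinkage rule.

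More precisely, suppose that such an estimator, with blocks of length $b$, is optimal at some regularity $s'>s$. Its best rate at regularity $s$ is then that of an independent sample of size $n/\Lambda_n$. Under the assumptions of Section 2:

- for geometric mixing, $\Lambda_n\asymp(\log n)^2$ if $b=1$, and $\Lambda_n\asymp\log n$ if $(\log n)^\pi\le b\le n^\gamma$ with $\gamma<1/(1+2s)$;
- for arithmetic mixing, $\Lambda_n$ grows at least like a power of $n$ in both cases, however large $\theta$ is.

The proof uses a process whose observations come in clusters when they fall in one short interval. The interval is rarely visited, so the process mixes quickly. Its unordered sample is, however, exactly an independent sample from a random oscillating density. An estimator that looks only at this interval cannot tell whether the oscillations continue elsewhere.

Several ingredients are classical. The confusion between clustering and heterogeneity goes back at least to Feller [10]. Processes that linger in a set of small mass appear in Doukhan *et al.* [9]. Risk bounds under a constraint at one density come from Lepski [14] and Brown and Low [3]. Our upper bounds use coupling and Talagrand's inequality, as in [18].

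Section 2 contains the assumptions and the construction. The statistical results are in Section 3 and the proofs in Section 4.

## 2. WAVELETS AND ABSOLUTELY REGULAR PROCESSES

### 2.1. Wavelets and Besov spaces

Let $\varphi,\psi$ generate an orthonormal wavelet basis. We assume that they are continuous and supported in $[-A,A]$, with $A$ a positive integer, and that $\psi$ is orthogonal to the polynomials of degree at most $N$. We fix
$$2\le\pi\le p<\infty,\qquad 1\le q\le\infty,\qquad 1/\pi<s<s'<N+1,$$
and put
$$d=\frac1{1+2s},\qquad \rho=\frac{s\pi}{1+2s},\qquad \rho'=\frac{s'\pi}{1+2s'}.$$

Let $\mathcal F_s$ be the set of densities supported in $[-B,B]$ with $\|f\|_{spq}\le M_1$ and $\|f\|_\infty\le M_2$. Fix a $C^\infty$ density $f_0$, supported in $[-B,B]$ and equal to a constant $h>0$ on some interval $[-2z,2z]$. We assume that $M_1$ and $M_2$ are large enough for $f_0$ to satisfy strictly the inequalities defining $\mathcal F_s$ and $\mathcal F_{s'}$.

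Write $\zeta_{jk}=\langle f,\psi_{jk}\rangle$, and let $|\cdot|_r$ be the $l_r$-norm. At level $j$ we always put $D=2^j$. We use the following standard facts (*see* [17], [8]). First, $\sum_k|\psi_{jk}|\le C\sqrt D$ and
$$\Big\|\sum_kc_k\psi_{jk}\Big\|_\pi^\pi\le CD^{\pi/2-1}|c|_\pi^\pi,\qquad D^{\pi/2-1}\sum_k|\langle u,\psi_{jk}\rangle|^\pi\le C\|u\|_\pi^\pi.\tag{1}$$
Next, for $f\in\mathcal F_s$,
$$D^{\pi/2-1}|\zeta_{j\cdot}|_\pi^\pi\le CD^{-s\pi}.\tag{2}$$
Finally, for a fixed compactly supported $C^\infty$ function $g$,
$$\Big\|\sum_yc_y\,g(D\cdot-y)\Big\|_{spq}\le CD^{s-1/p}|c|_p,\qquad \|u\|_\infty\le C\|u\|_{spq}.\tag{3}$$

### 2.2. Absolutely regular sequences

The coefficient $\beta_l$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge l}$ and the product of their laws. We put $\beta_0=1$. We work under one of the following bounds, for $l\ge1$, with fixed positive constants:
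$$\text{(A)}\quad\beta_l\le B_\beta l^{-a},\quad a=1+\theta,\quad\theta>\pi^2/2;\qquad\qquad\text{(G)}\quad\beta_l\le B_\beta e^{-c_\beta l}.$$
Case (A) includes the range of $\theta$ considered in [18]. For $0<u\le1$, put
$$\tau(u)=u^{-1/a}\ \text{ under (A)},\qquad \tau(u)=\log(e/u)\ \text{ under (G)}.$$
For $u>1$, put $\tau(u)=1$.

**THEOREM 2.1** (Viennet [19]; *see* [18], Theorem 2.1). – *Assume $\sum_l(l+1)^{\pi-2}\beta_l<\infty$. There are functions $w=\sum_{l\ge0}w_l$ and $w'=\sum_{l\ge0}(l+1)^{\pi-2}w'_l$, where $w_l,w_l'$ take values in $[0,1]$ and have mean at most $\beta_l$ under the marginal law $P$, with the following property. For bounded $u$ and $S=\sum_{i=1}^Q(u(X_i)-E_Pu)$,*
$$\mathbb ES^2\le CQE_P(wu^2),\qquad \mathbb E|S|^\pi\le C\big(QE_P(wu^2)\big)^{\pi/2}+CQ\|u\|_\infty^{\pi-2}E_P(w'u^2).$$

We also use Talagrand's inequality in the form given by Massart [16]. Let $V_r$ be independent centered vectors with $|V_r|_\pi\le H$, and let $V=\sum_rV_r$. Suppose that $\operatorname{Var}\langle\alpha,V\rangle\le\sigma^2|\alpha|_2^2$ for all $\alpha$. The dual unit ball of $l_\pi$ lies in the Euclidean one, so for $x>0$,
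$$\mathbb P\big(|V|_\pi>2\mathbb E|V|_\pi+C\sigma\sqrt x+CHx\big)\le e^{-x}.\tag{4}$$

We now describe the example. Its parameters are a finite set $G$, a probability $\nu$ on $G$, densities $(g_y)_{y\in G\cup\{*\}}$, and numbers $L>0$ and $0<v\le1/4$.

Consider Poisson arrivals on $\mathbb R$ with intensity $\lambda$ given by $1-e^{-\lambda L}=v$. They carry independent marks of law $\nu$. Let $Y_t$ be the mark of the last arrival in $(t-L,t]$, and let $Y_t=*$ if there is none.

Independently, let $T_0=0$ and let $T_i-T_{i-1}$, $i\in\mathbb Z$, be independent standard exponential variables. Given all this, draw the $X_i$ independently with densities $g_{Y_{T_i}}$. Finally, put
$$T=T_{n+1},\qquad W_y=\frac1T\int_0^T\mathbb 1_{\{Y_t=y\}}\,dt.$$

**THEOREM 2.2.** – *The process $(X_i)$ is strictly stationary, with marginal density $(1-v)g_*+v\sum_{y\in G}\nu_yg_y$. Moreover:*

(i) *There is $c_0\in(0,1)$, depending only on the constants in* (A) *or* (G), *such that this mixing bound holds whenever $L\le c_0\tau(v)$.*

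(ii) *After a uniform random permutation, and given $(W_y)$, the variables $X_1,\dots,X_n$ are independent with density $\sum_{y\in G\cup\{*\}}W_yg_y$.*

## 3. ESTIMATION

### 3.1. Symmetric local estimators

Let $b\ge1$ be an integer, and put $I_{jk}=[(k-Ab)2^{-j},(k+Ab)2^{-j}]$. An estimator $\hat f$ is *$b$-local* if each coefficient $\langle\hat f,\psi_{jk}\rangle$, $j\geq 0$, can be computed from the sample in which the observations outside $I_{jk}$ are replaced by a blank. It is *symmetric* if it is invariant under permutations of the sample.

Any rule acting separately on blocks of $b$ consecutive empirical coefficients is symmetric and $b$-local. Its thresholds may also depend in any way on the unordered observations in the window.

Let $R_n(\hat f,\mathcal F)$ be the supremum of $\mathbb E\|\hat f-f\|_\pi^\pi$ over the stationary processes that satisfy the chosen mixing bound and have marginal $f\in\mathcal F$. Let $R^{\rm ind}_n$ be the same supremum over independent samples. It is classical [8] that every estimator satisfies
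$$R_n^{\rm ind}(\hat f,\mathcal F_s)\ge cn^{-\rho}.\tag{5}$$

For $b=b_n$, put $m=1\vee(n^d/b)$. This is the order of the number of blocks at the critical level $2^j\asymp n^d$. Define $\Lambda_n$ by the following table.

| | $b\ge(\log n)^\pi$ | $b$ fixed |
|---|---|---|
| (G) | $\log(em)$ | $(\log n)^2$ |
| (A) | $m^{\frac1{a+d}}\wedge n^{\frac{\rho'-\rho}{a-\rho}}$ | $\big(m(\log n)^a\big)^{\frac1{a+d}}\wedge n^{\frac{\rho'-\rho}{a-\rho}}$ |

**THEOREM 3.1.** – *Assume* (A) *or* (G), *and let $b$ be fixed or at least $(\log n)^\pi$.*

(i) *For every $C_0$ there is $c>0$ such that, for $n$ large, every symmetric $b$-local estimator satisfies*
$$R_n(\hat f,\{f_0\})\le C_0n^{-\rho'}\quad\Longrightarrow\quad R_n^{\rm ind}(\hat f,\mathcal F_s)\ge c\,(\Lambda_n/n)^\rho.$$
*With $\Lambda_n$ taken from the first column, this holds for every sequence $b_n\ge1$.*

(ii) *The estimator* (6) *below is symmetric and $b$-local, and for $n$ large it satisfies*
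$$R_n(\hat f,\mathcal F_{s'})\le Cn^{-\rho'},\qquad R_n(\hat f,\mathcal F_s)\le C(\Lambda_n/n)^\rho.$$

Since the first column is bounded exactly when $m$ is, we obtain the following.

**COROLLARY 3.1.** – *Under* (A) *or* (G), *there exist symmetric $b_n$-local estimators with risks $O(n^{-\rho})$ on $\mathcal F_s$ and $O(n^{-\rho'})$ on $\mathcal F_{s'}$ if and only if*
$$\liminf_{n\to\infty}\ b_n\,n^{-1/(1+2s)}>0.$$

We now define the estimator. Let $j_0$ be the smallest integer with $2^{j_0}\ge n^{1/(1+2s')}$. Let $j_1$ and $j^\circ$ be the largest integers with $2^{j_1}\le n^{\pi/(\pi+2)}$ and $2^{j^\circ}\le(n/\Lambda_n)^d$.

Cut $\mathcal K_j=\{k:|k|\le B2^j+A\}$ into consecutive blocks $J$ of length $b_j=b\wedge2^j$, the last one being possibly shorter. With the empirical coefficients $\hat\alpha_{0k}$ and $\hat\zeta_{jk}$, put
$$\hat f=\sum_k\hat\alpha_{0k}\varphi_{0k}+\sum_{0\le j<j_0}\sum_k\hat\zeta_{jk}\psi_{jk}+\sum_{j=j_0}^{j_1}\sum_J\mathbb 1_{\{\sqrt n|\hat\zeta_J|_\pi>b_j^{1/\pi}t_j\}}\sum_{k\in J}\hat\zeta_{jk}\psi_{jk}.\tag{6}$$
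We take $t_j=t_j'$ under (G) and $t_j=t_j'\wedge t''_j$ under (A). Here, for a large constant $\Gamma$,
$$(t'_j)^2=\Gamma\big(\tau(b_j2^{-j})+b_j^{-2/\pi}\tau(2^{-j})\log n\big),$$
$$(t''_j)^{2a-\pi}=(2^j/n)^{\pi/2}\,n^{\rho'}(1+|j-j^\circ|)^{2\pi}.$$
Under (G), this estimator does not depend on $s$.

*Remark 1.* – In (i), robustness to dependence is required at a single smooth density, and the loss is then suffered on independent data.

*Remark 2.* – The proof of (i) uses locality at one level only, and this level satisfies $2^j\le n^d$. Suppose that $\hat f(x)$ depends only on the unordered observations within distance $r_n\to0$ of $x$. Then (i) applies with $b=O(1+r_nn^d)$, so $\hat f$ cannot attain both rates. This covers kernel estimators whose bandwidth is selected within such a neighbourhood.

*Remark 3.* – The unfavourable process depends on $n$. We claim no lower bound under additional uniform conditions on joint densities or covariances, such as those of [11].

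### 3.2. Using the order of the observations

The loss disappears if the local variances are estimated from stretches of time. Lerasle [15] also uses time blocks, to calibrate a global penalty.

Take $b=\lceil(\log n)^\pi\rceil$, and define $j_0$ with $N+1$ in place of $s'$. Put
$$Q=\lfloor n^{1/(2\pi+4)}\rfloor,\qquad n_1=\lfloor n/(4Q)\rfloor,\qquad n'=2n_1Q.$$
For a block $J$ and $1\le r\le2n_1$, let
$$V_r=\frac1{\sqrt{n'}}\Big(\sum_{i=(2r-2)Q+1}^{(2r-1)Q}\psi_{jk}(X_i)\Big)_{k\in J},\qquad\bar\zeta_J=\frac1{\sqrt{n'}}\sum_rV_r,$$
$$\hat\Sigma_J=\mathrm{Id}+\sum_{r=1}^{n_1}(V_{2r}-V_{2r-1})(V_{2r}-V_{2r-1})^\top.$$
For a positive definite matrix $S$, put
$$t(S)=\Big(\sum_kS_{kk}^{\pi/2}\Big)^{1/\pi}+\big(\|S\|_{\rm op}\log n\big)^{1/2}.$$
Define $\tilde f$ as in (6), except that each block of the levels $j_0,\dots,j_1$ is estimated by $\bar\zeta_J$ if $\sqrt{n'}|\bar\zeta_J|_\pi>\Gamma t(\hat\Sigma_J)$, and by $0$ otherwise. This estimator is $b$-local.

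**THEOREM 3.2.** – *Assume* (G), *or* (A) *with $a\ge(\pi+2)(3\pi+2)$. If $\Gamma$ is large enough, depending only on $\pi$, then $R_n(\tilde f,\mathcal F_s)=O(n^{-s\pi/(1+2s)})$ for every $1/\pi<s<N+1$.*

## 4. PROOFS

The constants $c,C$ may depend on the fixed parameters, but not on $n$, $j$ or the process. They depend on $b$ only when $b$ is fixed. We assume throughout that $n$ is large.

### 4.1. Preliminary results

The lower bound rests on a statement about a single level.

**PROPOSITION 4.1.** – *There are $c_*,C_*,c>0$ with the following property. Suppose that*
$$D=2^j\ge C_*,\qquad C_*b/D\le v\le c_*,\qquad x\ge0,$$
$$0<\Lambda\le\tau(v)(1+x/b),\qquad\delta:=(\Lambda D/n)^{1/2}\le c_*D^{-s}.$$
*If $\hat f$ is symmetric and $b$-local, and $R_n(\hat f,\{f_0\})\le c_*ve^{-C_*x}\delta^\pi$, then $R_n^{\rm ind}(\hat f,\mathcal F_s)\ge c\delta^\pi$.*

For the upper bounds, fix a level $j\le j_1$, so that $D/n\le D^{-2/\pi}$. For $k\in\mathcal K_j$, put
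$$Z_k=\sqrt n(\hat\zeta_{jk}-\zeta_{jk}),\qquad\sigma_k^2=1+E_P(w\psi_{jk}^2),\qquad\sigma_J=\max_{k\in J}\sigma_k.$$

**LEMMA 4.1.** – *The $i$-th largest of the $\sigma_k^2$ is at most $C\tau(i/D)$. For every nonempty $J\subset\mathcal K_j$,*
$$\sum_{k\in J}\sigma_k^\pi\le C|J|\,\tau(|J|/D)^{\pi/2}.\tag{7}$$
*Let $Z^\circ=n^{-1/2}\sum_rS_r$, where the $S_r$ are independent, $S_r$ has the law of $\big(\sum_{i=1}^{Q_r}(\psi_{jk}(X_i)-\zeta_{jk})\big)_k$, and $\sum_rQ_r\le n$. Then*
$$\mathbb E|Z_J^\circ|_\pi^\pi\le C|J|\,\tau(|J|/D)^{\pi/2},\qquad\operatorname{Var}\langle\alpha,Z_J^\circ\rangle\le C\sigma_J^2|\alpha|_2^2.\tag{8}$$

Under (G), the bound $\beta_l\le Cl^{-a}$ also holds with $\theta=\pi^2$ and $a=1+\theta$. We use these values in the next lemma, without changing $\tau$.

**LEMMA 4.2.** – *For any partition of $\mathcal K_j$ into sets $J$ and any $y\ge1/4$, there are numbers $e_J(y)\geq 0$ with*
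$$\sum_Je_J(y)\le CD(D/n)^{\theta/2}(\log n)^ay^{-1-a}$$
*such that*
$$\mathbb P(|Z_J|_\pi>y)\le Ce^{-cy^2/\sigma_J^2}+e_J(y)$$
*whenever $|J|=1$ or $y\ge C|J|^{1/\pi}\tau(|J|/D)^{1/2}$.*

Finally, for vectors $u,\xi$, any norm and $t>0$,
$$\big|(u+\xi)\mathbb 1_{\{|u+\xi|>t\}}-u\big|\le3(|u|\wedge t)+3|\xi|\mathbb 1_{\{|\xi|>t/2\}}.\tag{9}$$
Indeed, if $|\xi|\le t/2$, then a vector that is kept has $|u|>t/2$, and one that is discarded has $|u|\le3t/2$. If $|\xi|>t/2$, the error is at most $t+|\xi|$.

### 4.2. Proof of Theorem 2.2

The process $Y$ is stationary and independent of the $T_i$, which have independent, identically distributed increments. This gives stationarity and the marginal density.

Replace the marked arrivals in $(-\infty,0]$ by an independent copy. The new sequence $(X_i')_{i\ge l}$ has the law of $(X_i)_{i\ge l}$ and is independent of $(X_i)_{i\le0}$. It can differ from $(X_i)_{i\ge l}$ only if $T_l<L$ and one of the two configurations has an arrival in $(-L,0]$. Hence
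$$\beta_l\le2v\,\mathbb P(\Pi\ge l),$$
where $\Pi$ is a Poisson variable with mean $L$.

Under (A), we have $\mathbb E\Pi^a\le C(L+L^a)$ and $v(L+L^a)\le2c_0$. Thus $\beta_l\le Cc_0l^{-a}$.

Under (G), put $c'=c_0(e^{c_\beta}-1)$ and assume $c'\le1$. Markov's inequality for $e^{c_\beta\Pi}-1$ and concavity give
$$\beta_l\le Cv\big((e/v)^{c'}-1\big)e^{-c_\beta l}\le Cc'e^{-c_\beta l}.$$
In both cases, a small $c_0$ gives (i).

Given $Y$ and $T$, the times $T_1,\dots,T_n$ are the order statistics of $n$ independent uniform variables on $[0,T]$. The permuted observations are therefore independent with density $T^{-1}\int_0^Tg_{Y_t}\,dt$. This is (ii). ∎

### 4.3. Proof of Proposition 4.1

The constants below do not depend on $c_*$ and $C_*$, provided that these are respectively small and large enough.

*1. The processes.* The continuous function $t\mapsto\int_t^{t+1}\psi$ does not vanish identically, since $\psi$ is not periodic. Convolving $\mathbb 1_{[0,1]}$ with a suitable smooth density, we get a compactly supported $C^\infty$ density $g$ with
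$$\sum_{y\in\mathbb Z}g(\cdot-y)=1,\qquad\int g\psi\ne0.$$
Choose an integer $R$ such that $g$ and $\psi$ are supported in $(-R/2,R/2)$. Put $\gamma_y=\int g(\cdot-y)\psi$. Then $\gamma_0\ne0$, $\sum_y\gamma_y=0$, and $\gamma_y=0$ for $|y|\ge R$.

Let $K$ be the largest multiple of $2R$ with $hK/D\le v$. Then $8(Ab+R)\le K\le zD$. We replace $v$ by $hK/D$. This divides $v$ by at most $2$ and does not decrease $\tau(v)$. Set
$$L=\frac{c_0\Lambda}{1+x/b},\qquad\sigma^2=\frac{LD}n,\qquad\eta^2=\frac{\sigma^2x}b.$$
Then $L\le c_0\tau(v)$, $\sigma^2+\eta^2=c_0\delta^2\le1/4$, and $L\le n/4$.

For $0\le i<\lfloor zD/K\rfloor$, let $G_i=\{iK+1,\dots,(i+1)K\}$. For each $i$, independently, we run the construction of Theorem 2.2 with $G=G_i$ and
$$g_y=Dg(D\cdot-y),\qquad g_*=\frac1{1-v}\Big(f_0-\frac hD\sum_{y\in G_i}g_y\Big).$$
The function $g_*$ is a density, because the $g_y$ are supported in $[-2z,2z]$ and $\sum_yg_y\le D$.

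We use two laws for the marks.

- Under $\mathbb P_0$ they are uniform. Each process then has marginal $f_0$ and satisfies the mixing bound.
- Under $\mathbb P_1$ they have law $\nu_y=(1+\eta\epsilon_y)/K$, where $\epsilon_y=(-1)^{y/R}$ if $R$ divides $y$, and $\epsilon_y=0$ otherwise.

Let $f^{(i)}$ be the random density that Theorem 2.2 (ii) associates with the $i$-th process.

Call $k\in G_i$ *interior* if $R$ divides $k$ and the set $N_k=\{y:|y-k|\le Ab+R\}$ is contained in $G_i$. Each $G_i$ has at least $K/(2R)$ interior indices, and $|N_k|\le K/2$. For interior $k$, the function $g_*$ vanishes on $I_{jk}\subset[0,z]$. Hence
$$f^{(i)}=\sum_{y\in N_k}W_yg_y\quad\text{on }I_{jk}.\tag{10}$$

*2. Gluing the random densities.* For $y\in\bigcup_iG_i$, put $\omega_y=DW_y-h$. Fix a $C^\infty$ density $g^\circ$ supported in $[-2z,-z]$, and define
$$F=f_0+\sum_y\omega_y\,g(D\cdot-y)-\Big(\frac1D\sum_y\omega_y\Big)g^\circ.$$
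Then $\int F=1$, and $F=f^{(i)}$ on $I_{jk}$ for every interior $k\in G_i$.

Under $\mathbb P_1$, we have $\mu_y:=\mathbb P_1(Y_t=y)=h(1+\eta\epsilon_y)/D$. Given $T$, cut $[0,T]$ into intervals of length $L$, the last one being possibly shorter. The times spent at $y$ in these intervals are bounded by $L$, and their means add up to $T\mu_y$. Those of even rank are independent, and so are those of odd rank. For $r=p\vee4$, Rosenthal's inequality gives
$$\mathbb E_1\big(|W_y-\mu_y|^r\mid T\big)\le C\big((L\mu_y/T)^{r/2}+\mu_y(L/T)^{r-1}\big).$$
Since $T$ has the Gamma$(n+1)$ law, it follows that
$$\mathbb E_1|\omega_y|^r\le C(\sigma^r+\sigma^{2r-2}+\eta^r)\le C\delta^r.\tag{11}$$

By (3), $\mathbb E_1\|F-f_0\|_{spq}\le CD^s\delta\le Cc_*$. The function $F-f_0$ is supported where $f_0=h$. So, by (3) again, $F\in\mathcal F_s$ as soon as $\|F-f_0\|_{spq}$ is below a fixed constant. Thus
$$\mathbb P_1(F\notin\mathcal F_s)\le Cc_*.\tag{12}$$

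*3. The coefficients of $F$ are large.* For interior $k$, put
$$\Xi_k=\sqrt D\,\langle F,\psi_{jk}\rangle=D\sum_yW_y\gamma_{y-k}=\sum_y\omega_y\gamma_{y-k}.$$
Then $\mathbb E_1\Xi_k=\pm h\gamma_0\eta$, and $\mathbb E_1\Xi_k^4\le C\delta^4$ by (11).

Let $M_u$ be the mark of the arrival $u$, and let $\ell_u$ be the time in $[0,T]$ during which this arrival determines $Y$. Then
$$\Xi_k=\frac DT\sum_u\ell_u\gamma_{M_u-k}.$$
Since $\nu_y\ge1/(2K)$, the variance of $\gamma_{M_u-k}$ is at least $\gamma_0^2/(2K)$.

An arrival in $[0,T-L]$ that is followed by a gap of length $L$ has $\ell_u=L$. For $T\ge2L$, therefore,
$$\mathbb E_1\Big(\sum_u\ell_u^2\ \Big|\ T\Big)\ge\lambda(T-L)e^{-\lambda L}L^2\ge cvLT.$$
Conditioning on $T$ and on the arrival times, we obtain
$$\operatorname{Var}_1(\Xi_k)\ge c\,\frac{D^2vL}K\,\mathbb E\big(T^{-1}\mathbb 1_{\{T\ge n/2\}}\big)\ge c\sigma^2.$$
Hence $\mathbb E_1\Xi_k^2\ge c\delta^2$. The Paley–Zygmund inequality gives constants $c_1,c_2>0$ such that
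$$\mathbb P_1(|\Xi_k|\ge2c_1\delta)\ge3c_2.\tag{13}$$

*4. The estimated coefficients are small.* For interior $k\in G_i$, let $\phi_k$ be the probability of the event
$$\sqrt D\,|\langle\hat f,\psi_{jk}\rangle|>c_1\delta$$
under an independent sample from $f^{(i)}$. By locality and (10), $\phi_k$ is a function of $(W_y)_{y\in N_k}$. When $F$ is a density, $\phi_k$ is also the probability of this event under an independent sample from $F$.

By symmetry and Theorem 2.2 (ii), $\mathbb E_0\phi_k$ is the probability of the same event for the $i$-th process with uniform marks. Since $\langle f_0,\psi_{jk}\rangle=0$, inequality (1) yields
$$R_n(\hat f,\{f_0\})\ge cD^{-1}\delta^\pi\sum_{k\text{ interior in }G_i}\mathbb E_0\phi_k.$$
The sum has at least $cvD$ terms. So at least half of the interior indices of each $G_i$ satisfy
$$\mathbb E_0\phi_k\le Cc_*e^{-C_*x}.\tag{14}$$

We transfer this bound to $\mathbb P_1$. The variable $\phi_k$ depends only on $T$ and on the marked arrivals in $(-L,T]$, with all marks outside $N_k$ merged into one. For a single mark after this merging, the $\chi^2$-divergence of $\mathbb P_1$ from $\mathbb P_0$ is at most $2\eta^2|N_k|/K$. The expected number of arrivals is at most $Cnv/L$. The Kullback divergence is therefore at most
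$$C\,\frac{nv}L\cdot\frac{\eta^2b}K\le C\,\frac{b\eta^2}{\sigma^2}=Cx.$$
The data processing inequality then gives
$$\mathbb E_1\phi_k\cdot\log\frac1{\mathbb E_0\phi_k}\le Cx+\log2.$$
For $c_*$ small and $C_*$ large, (14) thus implies $\mathbb E_1\phi_k\le c_2$. We may also assume that the bound in (12) is at most $c_2$.

*5. Conclusion.* By (12), (13) and Step 4, at least $cD$ indices $k$ satisfy
$$\mathbb E_1\big[\mathbb 1_{\{F\in\mathcal F_s\}}\mathbb 1_{\{|\Xi_k|\ge2c_1\delta\}}(1-\phi_k)\big]\ge c_2.$$
Draw $F$ under $\mathbb P_1$ and, if $F\in\mathcal F_s$, draw an independent sample from $F$. For each of these indices, with probability at least $c_2$, we have both $F\in\mathcal F_s$ and $\sqrt D|\langle\hat f-F,\psi_{jk}\rangle|\ge c_1\delta$. By (1), $R_n^{\rm ind}(\hat f,\mathcal F_s)\ge c\delta^\pi$. ∎

### 4.4. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* – Put $u=|J|/D$. Splitting the series at a multiple of $\tau(u)$ gives, for $r\in\{0,\pi-2\}$,
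$$\sum_{l\ge0}(l+1)^r(u\wedge\beta_l)\le Cu\,\tau(u)^{r+1}.$$
The function $\sum_{k\in J}\psi_{jk}^2$ is bounded by $CD$, and its support has $P$-measure at most $Cu$. Hence
$$\sum_{k\in J}\sigma_k^2\le C|J|\tau(u),\qquad\sum_{k\in J}E_P(w'\psi_{jk}^2)\le C|J|\tau(u)^{\pi-1}.\tag{15}$$
Applied to the indices of the $i$ largest $\sigma_k$, this proves the first assertion. Summing $\tau(i/D)^{\pi/2}$ over $i\le|J|$ gives (7); under (A) this uses $a>\pi/2$.

Rosenthal's inequality for the independent $S_r$, followed by Theorem 2.1, gives
$$\mathbb E|Z_k^\circ|^\pi\le C\sigma_k^\pi+C(D/n)^{\pi/2-1}E_P(w'\psi_{jk}^2).$$
Since $\tau(u)\le CD^{2/\pi}\le Cn/D$, the first part of (8) follows from (7) and (15). The second part follows from Theorem 2.1 and the bound $(\sum_k\alpha_k\psi_{jk})^2\le C\sum_k\alpha_k^2\psi_{jk}^2$. ∎

*Proof of Lemma 4.2.* – Since $|Z|_1\le C\sqrt{nD}$, we may assume $y\le Cn$. Cut the sample into runs of length
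$$Q=\big\lfloor y\sqrt{n/D}\,/(\Gamma_1\log n)\big\rfloor\ge1,$$
where $\Gamma_1$ is a large constant. By Berbee's lemma [2], used as in [19], the runs can be replaced by copies such that the odd copies are independent, the even copies are independent, and each copy differs from its original with probability at most $\beta_Q$.

Accordingly, $Z=Z^{\rm odd}+Z^{\rm even}+\Delta$, with $\mathbb E|\Delta|_1\le C\sqrt{nD}\,\beta_Q$. By Markov's inequality,
$$\sum_J\mathbb P(|\Delta_J|_\pi>y/3)\le C\sqrt{nD}\,\beta_Q/y\le CD(D/n)^{\theta/2}(\log n)^ay^{-1-a}.$$

Each summand of $Z^{\rm odd}$ has norm at most $CQ\sqrt{D/n}\le Cy/(\Gamma_1\log n)$. If $y\ge12\,\mathbb E|Z_J^{\rm odd}|_\pi$, then (4) and (8) give
$$\mathbb P(|Z_J^{\rm odd}|_\pi>y/3)\le e^{-cy^2/\sigma_J^2}+n^{-c\Gamma_1}.$$
By (8), this condition holds when $y\ge C|J|^{1/\pi}\tau(|J|/D)^{1/2}$. For a singleton it holds when $y\ge C\sigma_J$, and for smaller $y$ the lemma is trivial.

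The even part is treated in the same way. For $\Gamma_1$ large, the terms $n^{-c\Gamma_1}$ can be included in $e_J(y)$, because $y\le Cn$. ∎

### 4.5. Proof of Theorem 3.1

**Lower bound.** If $\Lambda_n$ is below a constant $\Lambda_0$, the claim follows from (5). We therefore assume $\Lambda_n\ge\Lambda_0$, where $\Lambda_0$ is chosen last. In particular, $m=n^d/b$.

We apply Proposition 4.1 with $D=2^{j^\circ}$ and $\Lambda=\kappa\Lambda_n$, for a small constant $\kappa$. Then $D\to\infty$ and
$$\delta D^s\le\sqrt\kappa,\qquad\delta^\pi\asymp\kappa^{\pi/2}(\Lambda_n/n)^\rho,\qquad b/D\le2\Lambda_n^d/m.$$
It remains to choose $v$ and $x$.

*1. Case* (A), *first column.* Take $x=0$ and $v=(\kappa\Lambda_n)^{-a}$, so that $\tau(v)=\Lambda$. Since $\Lambda_n^{a+d}\le m$, we have $b/D\le2\kappa^av$. Since $\Lambda_n^{a-\rho}\le n^{\rho'-\rho}$, we have
$$v\delta^\pi\ge c\kappa^{\pi/2-a}n^{-\rho'}.$$
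All the conditions hold if $\kappa$ is small and then $\Lambda_0$ is large.

*2. Case* (A), *$b$ fixed.* Suppose first that $d/(a+d)\ge(\rho'-\rho)/(a-\rho)$. Then $\Lambda_n^{a+d}\le bm$, and the previous choice still works.

Otherwise, $\Lambda_n^{a+d}=m(\log n)^a$ for $n$ large. Take $v=C_*b/D$, so that $\tau(v)\asymp\Lambda_n/\log n$. The strict inequality between the exponents gives $v\delta^\pi\ge n^{-\rho'+\varepsilon}$ for $n$ large, where $\varepsilon>0$ does not depend on $\kappa$. Take $x=\varepsilon\log n/(2C_*)$. Then $\tau(v)(1+x/b)\asymp\Lambda_n$, and a small $\kappa$ is suitable.

*3. Case* (G). Put $\varepsilon=(\rho'-\rho)/2$ and $v=(C_*b/D)\vee n^{-\varepsilon}$. Then $v\delta^\pi\ge c\kappa^{\pi/2}n^{-\rho'+\varepsilon}$.

For the first column, $\tau(v)\ge c\log(em)$ and $v\le c_*$ when $\Lambda_0$ is large, and we take $x=0$. For $b$ fixed, $\tau(v)\ge c\log n$, and we take $x=\varepsilon\log n/(2C_*)$. In both cases a small $\kappa$ is suitable. This proves (i).

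**Upper bound.** Let $f\in\mathcal F_r$, with $r\in\{s,s'\}$.

*1. Linear term and bias.* Use (1), Theorem 2.1, and (8) with a single run. The $\mathbb L_\pi$ risk of the levels below $j_0$ is at most $C(2^{j_0}/n)^{\pi/2}\le Cn^{-\rho'}$. By (2) and $r>1/\pi$, the levels above $j_1$ contribute at most $C2^{-j_1r\pi}\le Cn^{-r\pi/(1+2r)}$.

*2. Thresholded levels.* By (1), (2) and (9), the risk of level $j$ is at most
$$C\big(D^{-r}\wedge t_j\sqrt{D/n}\big)^\pi+C\mathcal E_j,$$
where
$$\mathcal E_j=\frac{(D/n)^{\pi/2}}D\sum_J\mathbb E\Big(|Z_J|_\pi^\pi\,\mathbb 1_{\{|Z_J|_\pi>b_j^{1/\pi}t_j/2\}}\Big).$$
Note that $t_j\ge1$. We bound $\mathcal E_j$ by integrating the tails in Lemma 4.2. Since $1+a>\pi$, in both cases below the terms $e_J$ contribute at most
$$C(D/n)^{(\pi+\theta)/2}(\log n)^a\le Cn^{-\pi/2}D^{\pi/2-\theta/\pi}(\log n)^a\le Cn^{-\pi/2}(\log n)^a.$$

Suppose that $t_j=t'_j$. The function $u\tau(u)^{\pi/2}$ is increasing up to a constant factor, so Lemma 4.2 applies to every block for $y\ge b_j^{1/\pi}t_j/2$. For these $y$ we have $y^2\ge c\Gamma\sigma_J^2\log n$, and $\sigma_J^2\le Cn$. For $\Gamma$ large, the exponential terms contribute at most $Cn^{-\pi/2}$.

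Suppose that $t_j=t_j''$. The coordinates smaller than $t_j/4$ carry at most half of $|Z_J|_\pi^\pi$ on the event considered. Hence
$$|Z_J|_\pi^\pi\,\mathbb 1_{\{|Z_J|_\pi>b_j^{1/\pi}t_j/2\}}\le2\sum_{k\in J}|Z_k|^\pi\mathbb 1_{\{|Z_k|>t_j/4\}},$$
and we apply Lemma 4.2 to singletons. By the first assertion of Lemma 4.1, $\sum_ke^{-cy^2/\sigma_k^2}\le CDy^{-2a}$. The exponential terms thus contribute at most
$$C(D/n)^{\pi/2}t_j^{\pi-2a}=Cn^{-\rho'}(1+|j-j^\circ|)^{-2\pi}.$$

Since $\rho'<\pi/2$, we get $\sum_j\mathcal E_j^{1/\pi}\le Cn^{-\rho'/\pi}$. Minkowski's inequality now gives
$$R_n(\hat f,\mathcal F_r)^{1/\pi}\le Cn^{-r/(1+2r)}+C\sum_{j=j_0}^{j_1}\big(2^{-jr}\wedge t_j\sqrt{2^j/n}\big).\tag{16}$$
For $r=s'$, the sum is at most $C2^{-j_0s'}$. This proves the first bound in (ii).

*3. The case $r=s$.* We claim that, for $j_0\le j\le j^\circ$,
$$t_j^2\le C\Lambda_n(1+j^\circ-j)^C.\tag{17}$$
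Under (A), if $\Lambda_n^{a-\rho}=n^{\rho'-\rho}$, then $(2^j/n)^{\pi/2}n^{\rho'}\le\Lambda_n^{a-\pi/2}$, and $t''_j$ satisfies (17). In the remaining cases we use $t'_j$.

If $b$ is fixed, then $(t_j')^2\le C\tau(2^{-j^\circ})\log n\le C\Lambda_n$.

If $b\ge(\log n)^\pi$, the second term in $(t'_j)^2$ is at most a constant times the first. Indeed, their ratio is $b_j^{1/a-2/\pi}\log n\le1$ under (A), since $a\ge\pi$. Under (G) it is at most $Cb_j^{-2/\pi}(\log n)^2\le C$. Moreover, $b2^{-j}\ge\Lambda_n^d/m$. Thus
$$(t'_j)^2\le C\tau(\Lambda_n^d/m)\le C\Lambda_n.$$

This proves (17). Splitting the sum in (16) at $j^\circ$, we bound it by
$$C(\Lambda_n2^{j^\circ}/n)^{1/2}+C2^{-j^\circ s}\le C(\Lambda_n/n)^{\rho/\pi}.\qquad∎$$

### 4.6. Proof of Theorem 3.2

The linear term and the bias are treated as above. By Berbee's lemma, the $2n_1$ runs coincide with independent copies outside an event of probability at most $n\beta_Q\le Cn^{-3\pi/2}$. We work with these copies. For $j\le j_1$,
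$$|V_r|_1\le H:=Cn^{-1/(2\pi+4)}.$$

Put $\Sigma_J=\mathrm{Id}+2n_1\operatorname{Cov}(V_1)$, which is the mean of $\hat\Sigma_J$. The random terms in the entry $(k,k')$ of $\hat\Sigma_J$ are bounded by $4H^2$, and their variances add up to at most $4H^2(\Sigma_J)_{kk}$. By Bernstein's inequality,
$$\mathbb P\Big(|(\hat\Sigma_J-\Sigma_J)_{kk'}|>\frac{(\Sigma_J)_{kk}}{2b}\Big)\le2e^{-c/(bH)^2}.$$
Outside these events, the diagonal entries and the operator norm of $\hat\Sigma_J$ are within a factor $2$ of those of $\Sigma_J$. Then $t(\hat\Sigma_J)$ is within a factor $2$ of $t(\Sigma_J)$.

Let $\bar Z_J=\sqrt{n'}(\bar\zeta_J-\zeta_J)$. Rosenthal's inequality gives $\mathbb E|\bar Z_k|^\pi\le C(\Sigma_J)_{kk}^{\pi/2}$. By (4), $|\bar Z_J|_\pi\le C_\pi t(\Sigma_J)$ with probability at least $1-n^{-2\pi-1}$, where $C_\pi$ depends only on $\pi$.

Take $\Gamma\ge4C_\pi$. There are at most $Cn$ blocks. So, outside an event of probability at most $Cn^{-3\pi/2}$, every block satisfies $|\bar Z_J|_\pi\le\Gamma t(\hat\Sigma_J)/2$. By (1), (2) and (9), the loss at level $j$ is then at most
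$$C\min\Big(D^{-s\pi},\ \frac{(D/n)^{\pi/2}}D\sum_Jt(\Sigma_J)^\pi\Big).$$

By (8), $(\Sigma_J)_{kk}\le C\sigma_k^2$ and $\|\Sigma_J\|_{\rm op}\le C\sigma_J^2$. Apply (7) to $\mathcal K_j$, and then to a set containing one maximizer of $\sigma_k$ from each block. Since $\tau(1/b)^{\pi/2}\le C\sqrt b$ and $b\ge(\log n)^\pi$, this gives
$$\sum_Jt(\Sigma_J)^\pi\le CD+C(\log n)^{\pi/2}\,\frac Db\,\tau(1/b)^{\pi/2}\le CD.$$
The $\mathbb L_\pi$ error of the thresholded levels is therefore at most
$$C\sum_j\big(2^{-js}\wedge\sqrt{2^j/n}\big)\le Cn^{-s/(1+2s)}.$$
On the exceptional events the loss is at most $Cn^\pi$, so they contribute at most $Cn^{-\pi/2}$ to the risk. ∎

## REFERENCES

[1] R. AVERKAMP and C. HOUDRÉ, Wavelet thresholding for nonnecessarily Gaussian noise: functionality, *Ann. Statist.*, Vol. **33**, 2005.

[2] H. C. P. BERBEE, *Random walks with stationary increments and renewal theory*, Math. Centre Tracts, Amsterdam, 1979.

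[3] L. D. BROWN and M. G. LOW, A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, Vol. **24**, 1996.

[4] T. T. CAI, On information pooling, adaptability and superefficiency in nonparametric function estimation, *J. Multivariate Anal.*, Vol. **99**, 2008.

[5] E. CHICKEN and T. T. CAI, Block thresholding for density estimation: local and global adaptivity, *J. Multivariate Anal.*, Vol. **95**, 2005.

[6] F. COMTE and F. MERLEVÈDE, Adaptive estimation of the stationary density of discrete and continuous time mixing processes, *ESAIM Probab. Stat.*, Vol. **6**, 2002.

[7] J. DEDECKER and F. MERLEVÈDE, Density estimation for $\tilde\beta$-dependent sequences, *Electron. J. Stat.*, Vol. **11**, 2017.

[8] D. L. DONOHO, I. M. JOHNSTONE, G. KERKYACHARIAN and D. PICARD, Density estimation by wavelet thresholding, *Ann. Statist.*, Vol. **24**, 1996.

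[9] P. DOUKHAN, P. MASSART and E. RIO, The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **30**, 1994.

[10] W. FELLER, On a general class of "contagious" distributions, *Ann. Math. Statist.*, Vol. **14**, 1943.

[11] I. GANNAZ and O. WINTENBERGER, Adaptive density estimation under weak dependence, *ESAIM Probab. Stat.*, Vol. **14**, 2010.

[12] P. HALL, G. KERKYACHARIAN and D. PICARD, Block threshold rules for curve estimation using kernel and wavelet methods, *Ann. Statist.*, Vol. **26**, 1998.

[13] G. KERKYACHARIAN, D. PICARD and K. TRIBOULEY, $L_p$ adaptive density estimation, *Bernoulli*, Vol. **2**, 1996.

[14] O. V. LEPSKI, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, Vol. **35**, 1990.

[15] M. LERASLE, Optimal model selection for density estimation of stationary data under various mixing conditions, *Ann. Statist.*, Vol. **39**, 2011.

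[16] P. MASSART, About the constants in Talagrand's concentration inequalities for empirical processes, *Ann. Probab.*, Vol. **28**, 2000.

[17] Y. MEYER, *Ondelettes*, Hermann, Paris, 1990.

[18] K. TRIBOULEY and G. VIENNET, $\mathbb L_p$ adaptive density estimation in a β mixing framework, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **34**, 1998.

[19] G. VIENNET, Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, Vol. **107**, 1997.
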